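# A Rice-Type Theorem for the Tournament Equilibrium Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which structural properties of the tournament equilibrium set $\tau(T)$ can be recognized efficiently. Let $\ell(T)$ be the length of the directed cycle in the directed domination graph of $T$. If there is no such cycle, let $\ell(T)=1$ when $T$ has a source and $\ell(T)=0$ otherwise. This number is easy to compute. We prove that every isomorphism-invariant property of the subtournament $T[\tau(T)]$, together with its partition into minimal $\tau$-retentive sets, is either determined by $\ell(T)$ or PSPACE-hard under two-query reductions.

We also classify the $\tau$-retentive tournaments $H$. Deciding whether a given copy of $H$ is a minimal $\tau$-retentive set takes linear time if $H$ is a cyclone, and is PSPACE-complete otherwise. In particular, Yang's efficient test for three vertices has no counterpart for five unless P = PSPACE. It is also PSPACE-complete to decide whether a given tournament satisfies Schwartz's Conjecture.

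The hardness proofs start from a recent theorem of Dickey and Terzoglou. Our combinatorial constructions are independent of that theorem, and they refute three conjectures of Yang.

## 1. Introduction

Pairwise majority comparisons without ties form a tournament, and a tournament solution selects winners from it. One of the least transparent solutions is the *tournament equilibrium set* $\tau$ of Schwartz [12]. Call a nonempty set of vertices *$\tau$-retentive* if, for each of its members, it contains the winners among the inneighbors of that member. Then $\tau(T)$ is the union of the minimal $\tau$-retentive sets of $T$. Schwartz conjectured that there is always just one such set. Brandt et al. [1] disproved this, and Brandt and Seedig [3] found a counterexample with 24 vertices.

Following Mnich, Shrestha and Yang [10], Yang [13] studied the structure of minimal $\tau$-retentive sets. He called the tournaments that they induce *$\tau$-retentive tournaments*, listed those with at most seven vertices, and related them to the domination graphs of Fisher et al. [8]. One of his tools is a test for three vertices. They form a minimal $\tau$-retentive set exactly when they induce a directed triangle and no vertex dominates two of them [13, Lemma 7]. The test avoids the recursion altogether, which suggests the question of this paper:

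> Which $\tau$-retentive tournaments admit such a test? More generally, what can be learned efficiently about the structure of $\tau(T)$?

Earlier hardness results concern a different problem, the membership of a named vertex in $\tau(T)$. Brandt et al. [2] proved it NP-hard. Dickey and Terzoglou [5] recently proved it PSPACE-complete, even when every subtournament satisfies Schwartz's Conjecture. This does not settle our question. Each of their hard instances has a unique minimal $\tau$-retentive set, and on these instances they compute $\tau(T)$ in time $O(2^{|\tau(T)|}n^2)$. So equilibrium sets of bounded size are easy to recognize there.

Our main result answers the general question. The directed domination graph of $T$ has at most one directed cycle, which we call the *captain cycle*. It can be found in polynomial time and is always a minimal $\tau$-retentive set. Consider any isomorphism-invariant property of $T[\tau(T)]$ and its partition into minimal $\tau$-retentive sets. We show that the property is either determined by the presence of a source and the length of the captain cycle, or PSPACE-hard under reductions that make two queries (Theorem 4). This is an analogue of Rice's theorem [11], with one explicit family of exceptions.

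We then obtain sharper statements for particular problems, with many-one reductions.

- Fix a $\tau$-retentive tournament $H$. Deciding whether a given copy of $H$ is a minimal $\tau$-retentive set takes linear time if $H$ is a cyclone, and is PSPACE-complete otherwise (Theorem 5). For sets of a fixed size $k$, the problem is polynomial for $k\le4$ and PSPACE-complete for every $k\ge5$.
- Deciding whether a tournament has a unique minimal $\tau$-retentive set is PSPACE-complete. For every fixed $\varepsilon>0$, it is PSPACE-hard to distinguish $|\tau(T)|=3$ from $|\tau(T)|\ge n^{1-\varepsilon}$ (Theorem 6).

We also show, without any complexity assumption, that cyclones are the only $\tau$-retentive tournaments with a test based on the presence or absence of configurations of bounded size (Theorem 7).

There are two steps. In Section 3 we show that, by adding vertices that are individually covered, any two tournaments with the same value of $\ell$ can be given isomorphic equilibrium sets. This step extends the two-class construction of [1] to many classes. It also refutes the three conjectures that close [13]. In Section 4 we show that the effect of any such addition can be switched on and off by a membership instance of the kind constructed in [5].

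## 2. Preliminaries

**Tournaments.** We write $u\succ v$ if $u$ dominates $v$. For sets, $X\succ Y$ means that every vertex of $X$ dominates every vertex of $Y$. A *source* dominates all other vertices. For vertex sets $U$ and $D$ of a tournament $T$, put
$$U_D=\{u\in U: u\succ D\},\qquad U_v=U_{\{v\}}.$$
We identify $U$ with the subtournament $T[U]$.

For odd $m$, the *cyclone* $C_m$ has vertices $0,\dots,m-1$. For $i<j$, it has $i\succ j$ exactly when $j-i$ is odd. This is a relabeling of the tournament in which $m$ vertices lie on a circle and each dominates the next $(m-1)/2$. In particular, it is regular and locally transitive.

**Tournament equilibrium set.** Put $\tau(\emptyset)=\emptyset$. A nonempty set $Q\subseteq U$ is *retentive in $U$* if $\tau(U_v)\subseteq Q$ for all $v\in Q$. Let $\mathcal R(U)$ be the family of minimal retentive sets, and let $\tau(U)$ be their union. The definition can be evaluated in polynomial space [2, 5].

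If $U\neq\emptyset$, then $\tau(U)$ is retentive. A nonempty intersection of retentive sets is retentive. Hence *a minimal retentive set that meets a retentive set is contained in it*.

The *equilibrium type* $E(T)$ is the isomorphism class of $T[\tau(T)]$ together with its partition $\mathcal R(T)$. A tournament $H$ is *$\tau$-retentive* if it is induced by a minimal retentive set of some tournament. A tournament is *$(H_1,H_2)$-$\tau$-retentive* if it has two distinct minimal retentive sets inducing $H_1$ and $H_2$.

The next three lemmas are elementary, and we include proofs for completeness.

**Lemma 1.** *If $Q$ is retentive in $U$, then $Q$ contains a transitive set $J$ with $U_J=\emptyset$. In particular, no vertex of $U$ dominates $Q$.*

*Proof.* Take $v\in Q$. If $U_v=\emptyset$, let $J=\{v\}$. Otherwise apply induction to the retentive set $\tau(U_v)\subseteq Q$ of $U_v$, and add $v$ to the resulting set. ∎

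Consequently, if $w$ is a source of $U$, then $\mathcal R(U)=\{\{w\}\}$.

**Lemma 2.** *Let $U'\subseteq U$. Suppose that $\tau(U_v)=\tau(U'_v)$ for all $v\in U'$, and that every retentive set of $U$ meets $U'$. Then $\mathcal R(U)=\mathcal R(U')$.*

*Proof.* We may assume $U\ne\emptyset$, and then $U'\neq\emptyset$. A subset of $U'$ is retentive in $U$ exactly when it is retentive in $U'$. Thus $U'$ is retentive in $U$, and it contains every member of $\mathcal R(U)$. ∎

Two vertices of $U$ are *twins* if every other vertex of $U$ dominates both or neither.

**Lemma 3.** *Let $\emptyset\neq U'\subseteq U$. Then $\mathcal R(U)=\mathcal R(U')$ in each of the following cases.*

1. *$U'\succ U\setminus U'$.*
2. *$U'=U\setminus\{y\}$, and $y$ is dominated by a twin $y'$.*

*Proof.* In both cases some vertex dominates $U\setminus U'$, so every retentive set meets $U'$ by Lemma 1. Let $v\in U'$. In the first case $U_v=U'_v$. In the second case either $U_v=U'_v$, or $U_v$ contains both twins and $\tau(U_v)=\tau(U'_v)$ by induction. Now apply Lemma 2. ∎

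**Domination graph.** A vertex $u$ is the *captain* of $v$ in $U$ if $u$ is the source of $U_v$. Equivalently, $u\succ v$ and no vertex of $U$ dominates both. The *directed domination graph* has an arc from each captain to the vertices it captains. A *captain cycle* is the vertex set of a directed cycle in this graph. The following facts are essentially in [8] and [13].

**Lemma 4.**

1. *A captain cycle of $U$ is a minimal retentive set and induces a cyclone.*
2. *$U$ has at most one captain cycle, and it has none if it has a source.*
3. *A minimal retentive set that induces $C_m$ with $m\ge3$ is a captain cycle of $U$.*

*Proof.* (1) If $u$ is the captain of $v$, then $\tau(U_v)=\{u\}$. So a captain cycle is a minimal retentive set. Label it $0,\dots,m-1$ in cyclic order. The outneighbors of $0$ on the cycle lie in $\{1,\dots,m-2\}$, and no two are consecutive. So there are at most $\lfloor(m-1)/2\rfloor$ of them, and the same holds for every vertex. The average outdegree is $(m-1)/2$. Hence $m$ is odd, and each $i$ dominates exactly $i+1,i+3,\dots,i+m-2$ modulo $m$.

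(2) The case of a source follows from (1). Two distinct captain cycles would be disjoint and odd. Each vertex of one would then dominate fewer than half of the vertices of the other, which is impossible.

(3) Let $R$ be the set. In $R$, each vertex $v$ is captained by its cyclic predecessor $u$. Since $\tau(U_v)\subseteq R_v$, Lemma 1 gives $u\in\tau(U_v)$. Hence $\tau(U_{\{u,v\}})\subseteq\tau(U_v)\subseteq R$. But $R_{\{u,v\}}=\emptyset$, so $U_{\{u,v\}}=\emptyset$. ∎

Define $\ell(T)=1$ if $T$ has a source, $\ell(T)=m$ if it has a captain cycle of size $m$, and $\ell(T)=0$ otherwise. This number can be computed in time $O(n^3)$. It is a function of $E(T)$, since $\ell(T)=m\geq1$ exactly when some minimal retentive set induces $C_m$.

**Lemma 5.** *Suppose that $Q\in\mathcal R(U)$ is neither a single source nor a captain cycle of $U$. Then there is a nonempty $D\subseteq Q$ such that $U_D$ has a captain cycle and $\tau(U_D)\subseteq Q$.*

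*Proof.* We use induction on $|U|$. If every vertex of $Q$ had a captain, following captains would give a captain cycle inside $Q$, which would equal $Q$. So for some $v\in Q$, the set $U_v$ is nonempty and has no source. Take $Q'\in\mathcal R(U_v)$, and note that $Q'\subseteq\tau(U_v)\subseteq Q$. If $Q'$ is a captain cycle of $U_v$, let $D=\{v\}$. Otherwise apply induction to $Q'$, and add $v$ to the resulting set. ∎

**Hereditary uniqueness.** A tournament is *hereditarily unique* if each nonempty subtournament has exactly one minimal retentive set. Locally transitive tournaments have this property [13, Theorem 8]. The following is the only hardness result that we use.

**Theorem 1** (Dickey and Terzoglou [5, Theorems 1.1 and 5.10]). *There is a polynomial-time algorithm that maps a quantified Boolean formula to a hereditarily unique tournament $F$ and a vertex $x$, such that the formula is true if and only if $x\in\tau(F)$.*

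## 3. Covered Extensions

Let $T_0$ be a subtournament of $T_1$. We call $O=V(T_0)$ the set of *old* vertices and $N=V(T_1)\setminus O$ the set of *new* vertices. For $k\in N$, let $A(k)$ be the set of old vertices dominated by $k$. We call $T_1$ a *covered extension* of $T_0$ if, for each $k\in N$, some old vertex dominates $A(k)$. That vertex then also dominates $k$. This is the external stability condition in Dutta's covering sets [6].

If $u$ is the captain of $v$ in $T_0$, it remains so in every covered extension. Hence a captain cycle survives. We will show that all other old winners can be removed.

The new vertices come from the following lemma. Its case of two colors with no prescribed arcs is the counterexample of [1], and the proof iterates the idea of that paper.

**Lemma 6.** *Let $\Gamma$ be a finite oriented graph, whose vertices we call colors. There is a tournament $K$, partitioned into nonempty color classes $K_i$, with the following properties.*

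1. *If $i\to j$ in $\Gamma$, then $K_i\succ K_j$.*
2. *Let $J\subseteq V(K)$ be transitive. Call a color $i$* free for $J$ *if $J$ has no vertex of color $i$ and no vertex of a color $j$ with $j\to i$. If $i$ is free for $J$, then some vertex of $K_i$ dominates $J$.*

*Proof.* Number the colors $1,\dots,q$. For a positive integer $t$, define recursively
$$m_i=t+\sum_{j<i}2m_j^2,\qquad K_i=\{1,\dots,2^t\}\times\prod_{j<i}K_j^{\,2m_j}.$$
Then $|K_i|=2^{m_i}$. Each $m_i$ is a polynomial in $t$, so we can choose $t$ with $2^t>(2\sum_j m_j)^2$.

Orient the pairs inside $K_i$ so that every transitive subset has at most $2m_i$ vertices. Such an orientation exists [7], because a random one has fewer than one transitive set of size $2m_i+1$ in expectation. For $j<i$, let a vertex of $K_i$ dominate exactly those vertices of $K_j$ that occur among its coordinates.

Suppose that $J$ avoids $K_i$ and that each $J\cap K_j$ is transitive. At least $2^t$ vertices of $K_i$ have all vertices of $J\cap\bigcup_{j<i}K_j$ among their coordinates. There are at most $2\sum_jm_j$ other vertices in $J$, and each dominates at most $2m_i$ vertices of $K_i$. Hence some vertex of $K_i$ dominates $J$.

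Finally, reverse every arc that violates (1). This changes nothing inside a class, and an arc from $K_i$ to $K_j$ is reversed only if $j\to i$. So (2) holds. ∎

**The construction.** Let $T_0$ have no source. The oriented graph $\Gamma(T_0)$ has two kinds of colors, and each color $i$ comes with a set $A(i)\subseteq O$.

- A *blocking color* is a set $e\subseteq O$ with $|e|\le2$ that is dominated by some old vertex. Put $A(e)=e$. The empty set and all singletons are blocking colors.
- A *triangle color* is a pair $(\Delta,s)$, where $\Delta$ is a directed triangle of $T_0$ and $s\in\Delta$. Let $A(\Delta,s)$ be the set of outneighbors of $s$ in $T_0$.

The arcs of $\Gamma(T_0)$ are
$$(\Delta,s)\to e\quad\text{if $s$ dominates some vertex of $e$},$$
$$(\Delta,s)\to(\Delta',s')\quad\text{if $\Delta\ne\Delta'$ and $s\succ s'$}.$$

Let $\Gamma$ be the disjoint union of $\Gamma(T_0)$ and an arbitrary, possibly empty, oriented graph. Put $A(i)=\emptyset$ for each additional color. Take $K$ from Lemma 6, and let $N=V(K)$. Form $T_1$ from $T_0$ and $K$ by letting each vertex of color $i$ dominate exactly the old vertices in $A(i)$. This is a covered extension of $T_0$. Write $V=O\cup N$.

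For every transitive $J\subseteq N$, the following holds.

> **(F)** Every nonempty blocking color $e\subseteq V_J$ is free for $J$. If $\Delta\subseteq V_J$ is a directed triangle of $T_0$, then its three colors are free for $J$.

Indeed, a vertex whose color is $e$, or an inneighbor of $e$, dominates a vertex of $e$. Likewise, a vertex whose color is $(\Delta,s)$, or an inneighbor of $(\Delta,s)$, dominates a vertex of $\Delta$. In either case it does not belong to $J$.

If $c,a,b$ are consecutive on a captain cycle, then $c\succ a\succ b$. Since $c$ cannot dominate both $a$ and $b$, these vertices form a directed triangle.

**Lemma 7.** *Let $J\subseteq N$ be transitive, and let $S\subseteq V_J$ have a captain cycle $Z\subseteq O$. Let $c,a,b$ be consecutive on $Z$, and put $\Delta=\{a,b,c\}$. Let $G$ be the set of vertices of $V_J$ with a color $(\Delta,s)$, $s\in\Delta$. Suppose that $G\subseteq S$, and that every new vertex of $S$ has a triangle color or is dominated by all of $G$. Then $G$ is retentive in $S$.*

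*Proof.* The set $G$ is nonempty by (F) and Lemma 6. Put $\pi(y)=y$ for old $y$, and put $\pi(y)=s$ if $y$ has a triangle color $(\Delta',s)$. For such vertices $y$ and old $v$, we have $y\succ v$ exactly when $\pi(y)\succ v$.

Let $L\subseteq G$ be nonempty and transitive. Put $I=\pi(L)$ and $W=S_L\setminus G$. Each $y\in W$ is old or has a triangle color $(\Delta',s')$ with $\Delta'\ne\Delta$. So if $s\in\Delta$ and $s\succ\pi(y)$, then every vertex of color $(\Delta,s)$ dominates $y$. Since $y\succ L$, it follows that
$$\pi(y)=s\ \text{ or }\ y\succ s\qquad\text{for all }y\in W,\ s\in I.\tag{$*$}$$

**Claim.** If $W\ne\emptyset$, there is $t\in\Delta\setminus I$ such that the vertices of color $(\Delta,t)$ dominate $W$ or dominate a source of $W$.

*Case 1. $I=\{s\}$.* Let $w\in Z$ be the captain of $s$ in $S$. Then $w\in W$, and $w$ is the source of $W$ by $(*)$. Let $t$ be the outneighbor of $s$ in $\Delta$. If $s=a$ or $s=b$, then $w$ is the third vertex of $\Delta$, so $t\succ w$. If $s=c$, then $t=a$. Here $a\succ w$, because $w\succ c$ and no vertex of $S$ dominates both $c$ and $a$.

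*Case 2. $I=\{u,v\}$, where $(u,v)$ is $(c,a)$ or $(a,b)$.* Let $y\in W$. By $(*)$ for $u$, we have $\pi(y)\ne v$. So $y\succ v$ by $(*)$ for $v$. As $u$ is the captain of $v$, the vertex $y$ does not dominate $u$. Hence $\pi(y)=u$. Since $u\in W$, it is the source of $W$. The third vertex $t$ of $\Delta$ dominates $u$.

*Case 3. $I=\{b,c\}$.* Let $y\in W$. By $(*)$ for $c$, we have $\pi(y)\ne a$. By $(*)$ for $b$, either $\pi(y)=b$ or $y\succ b$. In both cases $y$ does not dominate $a$, so $a\succ\pi(y)$. Take $t=a$.

*Case 4. $I=\Delta$.* For $y\in W$, the argument of Case 2 gives $\pi(y)=a$, while that of Case 3 gives $\pi(y)\neq a$. So $W=\emptyset$.

This proves the claim. We now show $\tau(S_L)\subseteq G$ by induction on $|S_L|$. The case $|L|=1$ is the lemma.

We may assume $W\ne\emptyset$, and we take $t$ from the claim. The set $J\cup L$ is transitive. The color $(\Delta,t)$ is free for it, by (F) and because the three colors of $\Delta$ are nonadjacent in $\Gamma$. So some $g\in G\cap S_L$ has this color. For each $h\in G\cap S_L$, the set $L\cup\{h\}$ is transitive. By induction, $G\cap S_L$ is therefore retentive in $S_L$.

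Suppose that some $Q\subseteq W$ is retentive in $S_L$. By Lemma 1, $g$ does not dominate $Q$. Hence $W$ has a source $w$ with $g\succ w$, and $w\in Q$ by Lemma 1 again. Then $\tau(S_{L\cup\{w\}})$ is nonempty and disjoint from $W$, a contradiction. Thus every minimal retentive set of $S_L$ meets $G\cap S_L$, and so is contained in it. ∎

**Lemma 8.** *Let $J\subseteq N$ be transitive. If $Q\in\mathcal R(V_J)$ and $Q\subseteq O$, then $Q$ is a captain cycle of $T_0$.*

*Proof.* Put $U=V_J$. By (F), every nonempty blocking color $e\subseteq Q$ is dominated by a vertex of $U$. Singletons are blocking colors, so $Q$ is not a single source. If $Q$ is a captain cycle of $U$, then no two consecutive vertices form a blocking color. In that case $Q$ is a captain cycle of $T_0$.

Otherwise Lemma 5 gives a nonempty $D\subseteq Q$ such that $S=U_D$ has a captain cycle and $\tau(S)\subseteq Q$. This cycle lies in $Q$. Define $\Delta$ and $G$ as in Lemma 7. Since $\Delta\succ D$, we have $G\subseteq S$. A new vertex of $S$ without a triangle color has a blocking color $e\supseteq D$. As $(\Delta,s)\to e$ for all $s\in\Delta$, this vertex is dominated by all of $G$. By Lemma 7, $\tau(S)$ meets $G$. This contradicts $\tau(S)\subseteq Q\subseteq O$. ∎

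**Lemma 9.** *If $J\subseteq N$ is transitive and $V_J$ contains no captain cycle of $T_0$, then $\mathcal R(V_J)=\mathcal R(N_J)$.*

*Proof.* We use induction on $|V_J|$. For $k\in N_J$, the set $J\cup\{k\}$ satisfies the hypothesis, so $\tau(V_{J\cup\{k\}})=\tau(N_{J\cup\{k\}})$. By Lemma 8, every retentive set of $V_J$ meets $N_J$. Apply Lemma 2. ∎

We can now prove the main result of this section.

**Theorem 2.**

1. *If $T_0$ has a captain cycle $Z$, then $T_0$ has a covered extension whose only minimal retentive set is $Z$.*
2. *If $T_0$ has a captain cycle, then it also has a covered extension with a minimal retentive set consisting of new vertices.*
3. *If $\ell(T_0)=\ell(T_0')=0$, then $T_0$ and $T_0'$ have covered extensions $T_1$ and $T_1'$ whose new vertices induce the same tournament $K$, with $\mathcal R(T_1)=\mathcal R(K)=\mathcal R(T_1')$.*

*Proof.* (1) Use the construction with $\Gamma=\Gamma(T_0)$. Then $Z\in\mathcal R(T_1)$. Suppose that $Q\in\mathcal R(T_1)$ is different from $Z$, and hence disjoint from it. By Lemmas 4 and 8, $Q$ meets $N$.

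For every $k\in Q\cap N$ we have $Z\not\subseteq V_k$. Otherwise $Z$ would be a captain cycle of $V_k$, giving $Z\subseteq\tau(V_k)\subseteq Q$. In particular, no vertex of $Q$ has the color $\emptyset$.

Fix $k\in Q\cap N$. The set $\tau(V_k)$ is nonempty, and it lies in $Q\cap N$ by Lemma 9. Apply Lemma 1 to it and add $k$. This gives a transitive $J\subseteq Q\cap N$ with $V_J=\emptyset$. But the color $\emptyset$ has no inneighbor in $\Gamma$, so it is free for $J$. This contradicts Lemma 6.

(2) Define $G$ as in Lemma 7 with $J=\emptyset$, and put $S=O\cup G$. Then $T_1[S]$ is a covered extension of $T_0$, so it retains the captain cycle. By Lemma 7, $G$ is retentive in it.

(3) Let $\Gamma$ be the disjoint union of $\Gamma(T_0)$ and $\Gamma(T_0')$. Use the same $K$ in both constructions, and apply Lemma 9 with $J=\emptyset$. ∎

Yang [13, Conjectures 1–3] conjectured that a minimal retentive set of size three is always the only one, that the same holds for a captain cycle, and that every captain belongs to $\tau(T)$.

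**Corollary 1.** *All three conjectures are false.*

*Proof.* For the first two, apply Theorem 2(2) to $C_3$. For the third, apply Theorem 2(3) to the tournament on five vertices with $a\succ e\succ C_3\succ a$. It has $\ell=0$, and $a$ is the captain of $e$. In the extension, $a$ is still a captain, but all winners are new. ∎

## 4. Switching an Extension On and Off

In this section $T_1$ is an arbitrary covered extension of $T_0$, with $O$, $N$ and $A(k)$ as before. Given a tournament $F$ and a vertex $x$ of $F$, we define a tournament $T=T_1\langle F,x\rangle$.

Replace each $k\in N$ by a *block* $B_k$. The block is a copy of $F$ in which $x$ is replaced by mutually twin *marked* vertices $x_{k,X}$, one for each $X\subseteq A(k)$. Order the marked vertices transitively, so that $x_{k,X}\succ x_{k,X'}$ whenever $X\subsetneq X'$. The remaining arcs are as follows.

- The old vertices induce $T_0$.
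- $B_k\succ B_{k'}$ whenever $k\succ k'$ in $T_1$.
- Among the old vertices, an unmarked vertex of $B_k$ dominates exactly $A(k)$, and $x_{k,X}$ dominates exactly $X$.

Then $T$ is a covered extension of $T_0$. It can be built in time polynomial in $|V(T_1)|$, $|V(F)|$ and $2^{|O|}$.

Suppose that $F$ is hereditarily unique. By Lemma 3(2), deleting all but the top marked vertex from a subset of $B_k$ preserves its minimal retentive sets. Hence $B_k$ is hereditarily unique, and we have:

> **(B)** If $Y\subseteq B_k$ contains all unmarked vertices and at least one marked vertex, then $\tau(Y)$ is the copy of $\tau(F)$, with the top marked vertex of $Y$ in the role of $x$.

The next lemma holds in every tournament.

**Lemma 10.** *Let $B$ be a vertex set that induces a hereditarily unique tournament. If $Q\in\mathcal R(U)$ meets $B$, then there is $P\subseteq Q\setminus B$ such that $B\cap U_P\ne\emptyset$ and $\tau(B\cap U_P)\subseteq Q$.*

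*Proof.* We use induction on $|U|$.

*Case 1. $Q\not\subseteq B$.* The nonempty proper subset $Q\setminus B$ of $Q$ is not retentive. So for some $p\in Q\setminus B$, some $Q'\in\mathcal R(U_p)$ meets $B$. We have $Q'\subseteq Q$. Apply induction to $Q'$, and add $p$ to the resulting set.

*Case 2. $Q\subseteq B$.* Let $v\in Q$ with $B\cap U_v\ne\emptyset$, and take $Q'\in\mathcal R(U_v)$. Then $Q'\subseteq Q\subseteq B$, so induction gives $\tau(B\cap U_v)\subseteq Q$. Thus $Q$ is retentive in $B\cap U$. By uniqueness it contains $\tau(B\cap U)$, and we take $P=\emptyset$. ∎

When $x\notin\tau(F)$, let $\hat k\subseteq B_k$ be the copy of $\tau(F)$ for each $k\in N$. It consists of unmarked vertices. For old $k$, put $\hat k=B_k=\{k\}$. For $R\subseteq V(T_1)$, put $\hat R=\bigcup_{k\in R}\hat k$. The tournament $T[\hat R]$ arises from $T_1[R]$ by substituting $F[\tau(F)]$ for each new vertex.

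The second part of the following theorem is a variant of composition-consistency [9]. It needs its own proof, because old vertices distinguish between the vertices of a block.

**Theorem 3.** *Let $F$ be hereditarily unique, and let $T=T_1\langle F,x\rangle$.*

1. *If $x\in\tau(F)$, then $\mathcal R(T)=\mathcal R(T_0)$.*
2. *If $x\notin\tau(F)$, then $\mathcal R(T)=\{\hat R:R\in\mathcal R(T_1)\}$.*

*Proof.* Write $V=V(T)$.

(1) We prove $\mathcal R(V_D)=\mathcal R(O_D)$ for all $D\subseteq O$, by induction on $|V_D|$. Put $U=V_D$ and $S=O_D$. By induction and Lemma 2, it suffices to show that every retentive set of $U$ meets $S$.

Consider sets $U'$ with $S\subseteq U'\subseteq U$. A block $B_k$, $k\in N$, is *intact* in $U'$ if $B_k\cap U'=B_k\cap U$. Call $U'$ *admissible* if all blocks meeting $U'$ are intact, except possibly one that is dominated by all the other blocks meeting $U'$. The set $U$ is admissible. For a contradiction, let $U'$ be a smallest admissible set that has some $Q\in\mathcal R(U')$ disjoint from $S$.

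If $B_k$ meets $U$, then $D\subseteq A(k)$. So an old vertex dominating $A(k)$ lies in $S$ and dominates $B_k$. Hence $S\neq\emptyset$, and by Lemma 1 the set $Q$ does not lie in a single block. It therefore meets an intact block $B_k$.

The set $P$ given by Lemma 10 lies in other blocks, and each of its vertices treats all of $B_k$ alike. Thus $B_k\cap U'_P=B_k\cap U$, and $\tau(B_k\cap U)\subseteq Q$. The set $B_k\cap U$ consists of the unmarked vertices and the vertices $x_{k,X}$ with $X\supseteq D$. By (B), the vertex $y=x_{k,D}$ belongs to $Q$.

Since $S\cap D=\emptyset$, we have $S\subseteq U'_y$. If $U'$ had an exceptional block, then $y$ dominates that block. So every block other than $B_k$ that meets $U'_y$ is intact and dominates $B_k$. Hence $U'_y$ is a smaller admissible set. It is nonempty, and its minimal retentive sets lie in $Q$. This contradicts the choice of $U'$.

(2) For $U\subseteq V$, let $\bar U=\{k\in V(T_1):B_k\cap U\ne\emptyset\}$. Call $U$ *full* if, for every new $k\in\bar U$, it contains $x_{k,A(k)}$ and all unmarked vertices of $B_k$. We prove by induction on $|U|$ that every full $U$ satisfies
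$$\mathcal R(U)=\{\hat R:R\in\mathcal R(\bar U)\},$$
where $\bar U$ is viewed in $T_1$. The case $U=V$ is the assertion.

If some vertex of $B_k$, $k\in N$, dominates a vertex $p\notin B_k$, then so do $x_{k,A(k)}$ and all unmarked vertices of $B_k$. Together with (B), this gives, for every $k\in\bar U$,
$$\tau(B_k\cap U_P)=\hat k\quad\text{whenever }P\cap B_k=\emptyset\text{ and }B_k\cap U_P\ne\emptyset.\tag{$**$}$$

Let $k\in\bar U$ and $g\in\hat k$. The set $U'=U_g\setminus B_k$ is full, dominates $B_k$, and satisfies $\overline{U'}=\bar U_k$.

- If $\bar U_k\ne\emptyset$, then Lemma 3(1) and induction give $\tau(U_g)=\tau(U')=\widehat{\tau(\bar U_k)}$.
- If $\bar U_k=\emptyset$, then $U_g=(B_k\cap U)_g$, and so $\tau(U_g)\subseteq\tau(B_k\cap U)=\hat k$.

It follows that, for $R\subseteq\bar U$, the set $\hat R$ is retentive in $U$ exactly when $R$ is retentive in $\bar U$.

It remains to show that every $Q\in\mathcal R(U)$ has the form $\hat R$. By Lemma 10 and $(**)$, $Q$ contains $\hat k$ whenever it meets $B_k$. In particular, $Q$ meets the retentive set $\bigcup_{k\in\bar U}\hat k$, and so is contained in it. Hence $Q=\hat R$ for $R=\bar Q$. ∎

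## 5. Recognizing the Structure of the Tournament Equilibrium Set

Let $\mathcal P$ be any set of equilibrium types. We say that $\mathcal P$ is *determined by $\ell$* if any two tournaments with the same value of $\ell$ have their types both inside or both outside $\mathcal P$.

**Theorem 4.** *If $\mathcal P$ is not determined by $\ell$, then deciding whether a given tournament $T$ satisfies $E(T)\in\mathcal P$ is PSPACE-hard under polynomial-time reductions that make two nonadaptive queries.*

*Proof.* Fix $T_0$ and $T_0'$ with $\ell(T_0)=\ell(T_0')$, $E(T_0)\in\mathcal P$ and $E(T_0')\notin\mathcal P$. The common value of $\ell$ is not $1$, since all tournaments with a source have the same type. Fix covered extensions $T_1$ and $T_1'$, using Theorem 2(1) if the value is at least $3$ and Theorem 2(3) if it is $0$.

Given an instance $(F,x)$ from Theorem 1, query
$$T=T_1\langle F,x\rangle\qquad\text{and}\qquad T'=T_1'\langle F,x\rangle.$$

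If $x\in\tau(F)$, then Theorem 3 gives $E(T)=E(T_0)$ and $E(T')=E(T_0')$. The two answers differ.

If $x\notin\tau(F)$, then Theorem 3 gives $E(T)=E(T')$. Indeed, for $\ell\ge3$ both types equal $E(C_\ell)$. For $\ell=0$, both arise from $E(K)$ by substituting $F[\tau(F)]$ for every vertex. The two answers agree. ∎

We next determine which $\tau$-retentive tournaments have a test like the one for the directed triangle. The reductions in Theorems 5 and 6 are many-one.

**Theorem 5.** *Fix a $\tau$-retentive tournament $H$. Given a tournament $T$ and a set $R$ with $T[R]\cong H$, consider the problem of deciding whether $R\in\mathcal R(T)$. It can be solved in linear time if $H$ is a cyclone, and it is PSPACE-complete otherwise.*

*Proof.* For $H=C_1$, test whether the vertex is a source. For $H=C_m$ with $m\ge3$, Lemma 4 shows that $R\in\mathcal R(T)$ exactly when no vertex dominates two cyclically consecutive vertices of $R$.

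Otherwise, fix $T_0$ and $R\in\mathcal R(T_0)$ with $T_0[R]\cong H$. Then $T_0$ has no source, and $R$ is not a captain cycle. Take $T_1$ from Theorem 2(1), or from Theorem 2(3) with $T_0'=T_0$. Every member of $\mathcal R(T_1)$ is the captain cycle of $T_0$ or consists of new vertices. By Theorem 3, for hereditarily unique $F$,
$$R\in\mathcal R(T_1\langle F,x\rangle)\iff x\in\tau(F).\tag{$\dagger$}$$
Now apply Theorem 1. ∎

For a tournament $H$, let $H^+$ arise by adding two vertices $a,e$ with $a\succ e\succ V(H)\succ a$. Suppose that $\tau(H)=V(H)$ and $|V(H)|\ge3$. The equilibrium sets of the inneighborhoods of $a$, of $e$, and of a vertex of $H$ are $V(H)$, $\{a\}$ and $\{e\}$, respectively. So $V(H^+)$ is the only retentive set of $H^+$. Since $H^+$ is not regular, it is not a cyclone, and $\ell(H^+)=0$.

**Corollary 2.** *For fixed $k$, deciding whether $k$ given vertices form a minimal retentive set is polynomial if $k\le4$ and PSPACE-complete if $k\ge5$.*

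*Proof.* The only $\tau$-retentive tournaments with at most four vertices are $C_1$ and $C_3$. There is also a tournament on six vertices whose only retentive set is its whole vertex set. Both facts are in [13, Section 3]. Starting from this tournament and from $C_3^+$, the operation $H\mapsto H^+$ gives a $\tau$-retentive tournament of every size $k\ge5$ that is not a cyclone. Apply Theorem 5. ∎

**Corollary 3.** *The following problems are PSPACE-complete under two-query reductions.*

1. *For a fixed $\tau$-retentive $H$ that is not a cyclone, decide whether some minimal retentive set of $T$ induces $H$.*
2. *For fixed $H_1,H_2$ such that an $(H_1,H_2)$-$\tau$-retentive tournament exists, decide whether $T$ is one.*

*Proof.* Take a positive instance $T_0$. It has no source. If $\ell(T_0)\ge3$, then $C_{\ell(T_0)}$ is a negative instance with the same value of $\ell$. If $\ell(T_0)=0$, the same is true of $C_m^+$ for large odd $m$. Apply Theorem 4. ∎

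**Theorem 6.** *Deciding whether a tournament has a unique minimal retentive set is PSPACE-complete, even if a minimal retentive set of size three is given. For every fixed $\varepsilon>0$, it is PSPACE-hard to distinguish $n$-vertex tournaments with $|\tau(T)|=3$ from those with $|\tau(T)|\ge n^{1-\varepsilon}$.*

*Proof.* Let $T_0=C_3$, and take $T_1$ from Theorem 2(2). The old triangle is a minimal retentive set of $T_1\langle F,x\rangle$. By Theorem 3, it is the only one exactly when $x\in\tau(F)$. This proves the first statement.

For odd $m$, let $F_m$ consist of $C_m$ and one further vertex $z$ with $C_m\succ z$. By Lemma 3(1), $F_m$ is hereditarily unique and $\tau(F_m)=V(C_m)$. Thus $T_2=T_1\langle F_m,z\rangle$ is a covered extension of $C_3$ with $O(m)$ vertices, and $|\tau(T_2)|\ge m$ by Theorem 3.

The tournament $T=T_2\langle F,x\rangle$ has $n=O(m|V(F)|)$ vertices. If $x\in\tau(F)$, then $|\tau(T)|=3$. Otherwise $|\tau(T)|\ge m$. Choosing $m$ polynomially large in $|V(F)|$ makes $m\ge n^{1-\varepsilon}$ and $n^{1-\varepsilon}>3$, where we may assume $\varepsilon<1$. ∎

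Our last result needs no complexity assumption. The *$r$-profile* of a set $R$ in $T$ is the set of tournaments $T[R\cup Y]$ with $|Y|\le r$, up to isomorphisms that fix $R$ pointwise. For a copy of a cyclone, the $1$-profile determines whether it is a minimal retentive set.

**Theorem 7.** *Let $H$ be a $\tau$-retentive tournament that is not a cyclone. There are tournaments $S_1,S_2,\dots$, each a subtournament of the next, and a copy $R$ of $H$ in $S_1$, such that $R\in\mathcal R(S_i)$ exactly when $i$ is odd. Consequently, for no $r$ does the $r$-profile determine whether a copy of $H$ is a minimal retentive set.*

*Proof.* Let $m\ge5$ be odd. In $C_m-\{1\}$, the vertex $0$ is dominated by its twin $2$, so $0\notin\tau(C_m-\{1\})$. On the other hand, $0\in\tau(C_m)$. There is also an isomorphism from $C_m-\{1,2\}$ to $C_{m-2}$ that fixes $0$. Hence
$$C_3,\quad C_5-\{1\},\quad C_5,\quad C_7-\{1\},\quad C_7,\ \dots$$
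can be viewed as an increasing sequence $F^{(1)},F^{(2)},\dots$ of locally transitive tournaments in which $0$ is alternately a winner and a loser.

Take $R$ and $T_1$ from the proof of Theorem 5, and put $S_i=T_1\langle F^{(i)},0\rangle$. These tournaments are nested, and $(\dagger)$ gives the alternation. The $r$-profiles of $R$ form an increasing sequence of subsets of a finite set, so they are eventually constant. ∎

## 6. Conclusion

We have shown that every property of the equilibrium type is either determined by $\ell$ or PSPACE-hard, and that Yang's test for three vertices extends exactly to the cyclones. So, unless P = PSPACE, the directed domination graph already reveals everything about the equilibrium type that can be computed in polynomial time on all tournaments.

Two questions remain. First, Theorem 4 uses two queries, because for $\ell=0$ the common outcome depends on $F$. Can it be proved for every $\mathcal P$ with a many-one reduction?

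Second, the tournaments of Lemma 6 are enormous. This affects only the constants in our reductions, but it means that our results say nothing about small tournaments. How small can a second minimal retentive set be in a tournament that has one of size three? By [13, Theorem 4] it has at least 13 vertices, and Corollary 1 shows that the answer is finite.
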